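# Sharp Potential-Based Bounds for Block Coding with Feedback over Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns the error probability of fixed-length codes with noiseless feedback. Its exponent, the reliability function, has remained undetermined at low positive rates even for the binary symmetric channel. We treat the encoder as the adversary in prediction with expert advice and bound its error probability by a time-independent potential. This determines the reliability function at every positive rate for every channel that is invariant under all permutations of its inputs: the sphere-packing and straight-line bounds are tight. For the binary symmetric channel, mixing the potentials of different horizons gives one encoder that is optimal at all rates without knowing the block length. The same potential shows that feedback codes over $k\ge3$ symbols attain the Hamming bound against any fraction $\tau\le 1/k$ of adversarial errors.

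## 1. Introduction

Noiseless feedback does not increase the capacity of a memoryless channel, but it can reduce the probability of error. We study this effect in the following standard setting.

> *Block coding with feedback:* A message is drawn uniformly from $[M]$. In each period $t$, (a) the *encoder*, knowing the earlier outputs, selects an *assignment* $\sigma_t:[M]\to[k]$ of channel inputs to messages; (b) the input assigned to the true message passes through a memoryless channel; and (c) the output is shown to the encoder and the decoder. After $n$ periods, the decoder names a most likely message.

Let $P_n(\sigma)$ be the error probability of the encoder $\sigma$, and let $P^*(n,M)=\inf_\sigma P_n(\sigma)$. The *reliability function* at rate $R>0$ is
$$E(R)=\lim_{n\to\infty}-\tfrac1n\log P^*(n,\lceil e^{nR}\rceil).$$

Let $\nu_a$ be the output law of input $a$, on an arbitrary measurable space. Let $\bar\nu$ be the average of these laws, and set $W_a=d\nu_a/d\bar\nu$. We call the channel *symmetric* if $W=(W_1,\dots,W_k)$ is exchangeable under $\bar\nu$. This class contains every binary-input output-symmetric channel, such as the binary symmetric channel (BSC) and the binary-input Gaussian channel. It also contains the $k$-ary symmetric and erasure channels, and orthogonal signalling in Gaussian noise. We exclude the noiseless case, in which $W_1W_2=0$ almost surely.

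Dobrushin (1962) showed that the sphere-packing bound holds with feedback for symmetric channels. This determines $E(R)$ above the critical rate. Berlekamp (1964) found the zero-rate exponent of the BSC, and the straight-line argument of Shannon et al. (1967) interpolates between these two converses. Zigangirov (1970), D'yachkov (1975), Burnashev (1988), and Nakiboğlu and Zheng (2009) designed encoders that improve on random coding below the critical rate. To our knowledge, a gap has remained at low positive rates, even for the BSC.

We close this gap. Set $L=3$ if $k=2$, and $L=2$ if $k\geq3$. With expectations taken under $\bar\nu$, define
$$E_0(\rho)=-\log\mathbb E\Big(\frac1k\sum_aW_a^{1/(1+\rho)}\Big)^{1+\rho},\qquad E_*=-\log\mathbb E\big[W_1^{1/L}W_2^{1-1/L}\big].$$
The first quantity is the function of Gallager (1965) for uniform inputs. We also consider a *geometric* version of the problem, in which one encoder is charged at every horizon:
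$$\hat P(\lambda,M)=\inf_\sigma\sum_{n\ge0}e^{\lambda n}P_n(\sigma).$$

**Theorem 1 (Reliability function).** *For every symmetric channel and every $R>0$, the limit $E(R)$ exists and*
$$E(R)=\max_{\rho\ge0}\big[\min\{E_0(\rho),E_*\}-\rho R\big].\tag{1}$$
*Moreover, for each $\rho\ge0$, the quantity $\sup_{M\ge2}M^{-\rho}\hat P(\lambda,M)$ is finite if $\lambda<\min\{E_0(\rho),E_*\}$ and infinite if $\lambda>\min\{E_0(\rho),E_*\}$.*

Our approach resembles that of Kobzar, Kohn and Wang (2020b). They bound the value of the geometrically stopped expert problem by time-independent potentials. They obtain these by integrating fixed horizon potentials over the horizon, which preserves an adversary's guarantee when its strategy is stationary. We use this scheme to restate a one-step contraction bound in geometric form, with the encoder as the adversary, and with weights $e^{\lambda n}$ that grow instead of decaying. We also adapt it to handle an unknown horizon. Our results are as follows:

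1. We construct a potential and a stationary encoder that meet the classical converse bounds (Theorem 7), which proves Theorem 1.
2. We determine the best rate of $k$-ary feedback codes that correct a fraction $\tau\le1/k$ of adversarial errors (Theorem 8).
3. For the BSC, we mix the potentials suited to different horizons and show that not knowing $n$ costs nothing in the exponent (Theorem 9).

Section 3 gives the lower bounds on the error probability, and Section 4 gives the verification argument for the upper bounds. The *capped potential* of Section 5 is the main new ingredient. The *mixed potential* appears in Section 6.

## 2. Notation

Logarithms are natural, $[M]=\{1,\dots,M\}$, and $\Delta_M$ is the set of probability vectors on $[M]$. Entropy is $\mathcal H$, relative entropy is $D$, the Euclidean norm is $\|\cdot\|$, and $\mathbb 1$ is the all-ones vector.

For $z\in[0,\infty)^M$, the ranked coordinates are $z_{(1)}\ge\dots\ge z_{(M)}$. We write $z^\alpha=\prod_iz_i^{\alpha_i}$, with $0^0=1$. The vector $zW_\sigma$ has coordinates $z_iW_{\sigma(i)}$.

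Throughout, $s=1+\rho$. For a nonempty set $A$ of inputs, let
$$S_A=\Big(\frac1{|A|}\sum_{a\in A}W_a^{1/s}\Big)^s,\qquad S=S_{[k]},\qquad S_{-1}=S_{[k]\setminus\{1\}}.$$
Thus $\mathbb ES=e^{-E_0(\rho)}$. Note that $\sum_aW_a=k$ and $\mathbb EW_a=1$.

Unless stated otherwise, the outputs are independent with law $\bar\nu$. The vector $Z_t$ of message likelihoods starts at $Z_0=\mathbb 1$ and is multiplied by $W_{\sigma_t}$ in period $t$, with a fresh copy of $W$ each time. Then
$$P_n(\sigma)=\frac1M\mathbb E\,g(Z_n),\qquad g(z)=\sum_iz_i-\max_iz_i .$$
Dynamic programming gives $P^*(n,M)=v_n(\mathbb 1)/M$, where
$$v_0=g,\qquad v_{n+1}(z)=\min_\sigma\mathbb E\,v_n(zW_\sigma).\tag{2}$$
Since $g(z)=\min_i\sum_{j\ne i}z_j$, induction shows that each $v_n$ is symmetric, nondecreasing, concave and homogeneous of degree one.

To see the expert problem here, regard $x_i=\log z_i$ as the cumulative gain of expert $i$. By exchangeability, each expert's gain has the same law under every assignment. The encoder controls only the dependence between the gains, and it seeks to maximize $\mathbb E\exp(\max_ix_i)$.

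## 3. Lower Bounds

The bounds in this section are classical in substance. We prove them in order to cover arbitrary output spaces. The first concerns $L$ messages and uses the counterpart of the max adversary of Kobzar et al. (2020a,b).

> The *max encoder* assigns input 1 to one most likely message and input 2 to all the others.

**Proposition 2 (Few messages).** *For $M=L$, the max encoder is optimal at every horizon. There is a constant $C$ such that $P^*(n,L)\ge\frac1L\exp(-nE_*-C\sqrt n)$ for all $n\ge0$.*

The proof is in Appendix A. For general $M$ we split the horizon into two parts. In the first, the noise keeps at least $L$ messages in contention. In the second, Proposition 2 applies. Appendix B gives the details.

**Theorem 3 (Fixed horizon lower bound).** *The function $E_0$ is continuously differentiable and nondecreasing on $[0,\infty)$. For each $\rho\ge0$ there is a constant $C$ with the following property. If $n_1,n_2\ge0$, $n=n_1+n_2\ge1$ and $\log M\ge n_1E_0'(\rho)+C\sqrt n$, then*
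$$P^*(n,M)\ge\exp\big(-n_1[E_0(\rho)-\rho E_0'(\rho)]-n_2E_*-C\sqrt n\big).$$

## 4. Upper Bounds

An encoder is *stationary* if its assignment is a measurable function $\sigma(z)$ of the current likelihoods. We associate two kinds of potential with such an encoder.

> *Fixed horizon: An upper-bound potential* is a sequence of functions $w_n\ge0$ satisfying
> $$w_0\ge g,\qquad w_{n+1}(z)\ge\mathbb E\,w_n(zW_{\sigma(z)}).$$

> *Geometric horizon: An upper-bound potential* is a function $\hat w\ge0$ satisfying
> $$\hat w(z)\ge g(z)+e^\lambda\,\mathbb E\,\hat w(zW_{\sigma(z)}).\tag{3}$$

**Theorem 4 (Fixed horizon to geometric upper bound).** *If $(w_n)$ is a fixed horizon potential for a stationary encoder $\sigma$, then $\hat w=\sum_{n\ge0}e^{\lambda n}w_n$, when finite, is a geometric potential for $\sigma$. Every geometric potential satisfies*
$$\sum_{n\ge0}e^{\lambda n}P_n(\sigma)\le\hat w(\mathbb 1)/M.$$

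*Proof.* Multiply the inequality for $w_{n+1}$ by $e^{\lambda(n+1)}$, sum over $n$, and add $w_0\ge g$. The assignment $\sigma(z)$ is the same in every term, so the result is (3). Iterating (3) gives $\hat w(\mathbb 1)\ge\sum_{n\le N}e^{\lambda n}\mathbb Eg(Z_n)$ for every $N$. ∎

When $\lambda>0$, a geometric bound gives exponential decay at each fixed horizon. In particular, if $\hat w(\mathbb 1)=O(M^{1+\rho})$, then the exponent $\lambda-\rho R$ is achieved at every rate $R$. The whole straight-line part of (1) therefore reduces to finding a time-independent potential. Factors that do not depend on $M$ are harmless, however large they are.

## 5. Capped Potentials

Fix $s\ge1$ and $\eta\in(0,1]$, and let $K=2\eta^{-3}$. On the capped simplex $\mathcal A=\{\alpha\in\Delta_M:\max_i\alpha_i\le\frac12\}$, define
$$w(z)=\max_{\alpha\in\mathcal A}\ z^\alpha\exp\Big(s\mathcal H(\alpha)+K\big(\tfrac12-\|\alpha\|^2\big)\Big).\tag{4}$$

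Without the cap and the quadratic term, $w$ would equal $(\sum_iz_i^{1/s})^s$, whose logarithm is the exponential weights potential. That function contracts by $e^{-E_0(\rho)}$ in expectation whenever its weights are divided evenly among the inputs. A few large weights can make an even division impossible. The cap limits how uneven the division must then be. The quadratic term makes those few weights nearly insensitive to the next output, at the price of a constant factor.

If $z$ has fewer than two positive coordinates, then $w=g=0$ now and in all later periods, and the assignment is immaterial. Otherwise, call message $i$ *live* if $z_i>0$. By strict concavity of the logarithm of the objective, (4) has a unique maximizer $\alpha(z)$, supported on the live messages. The *load* of input $a$ under an assignment $\sigma$ is $m_a=\sum_{i:\sigma(i)=a}\alpha_i(z)$.

**Lemma 5 (Basic estimates).** *We have $w\ge g$ and $w(\mathbb 1)\le e^{K/2}M^s$. Let $\sigma$ be any assignment, and let $B$ be a set of inputs each carrying at most $1/\eta$ live messages. Then, for all $W\in[0,\infty)^k$, we have $w(zW_\sigma)\le w(z)\,\Gamma_\eta(W;m,B)$, where*
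$$\Gamma_\eta(W;m,B)=\max_{m'\in\Delta_k}W^{m'}\exp\Big(-sD(m'\|m)-\frac2{\eta^2}\sum_{a\in B}(m_a'-m_a)^2\Big).\tag{5}$$

The proof is in Appendix C. We pair $w$ with the following stationary strategy.

> The *greedy encoder* goes through the messages in nonincreasing order of $\alpha_i(z)$ and assigns each to an input whose load is currently smallest. Ties are broken by index.

The next result, proved in Appendix D, treats random and adversarial noise together. Let $\mathcal M$ denote either the expectation over a bounded exchangeable vector $W\in[0,\infty)^k$, or the maximum over a finite permutation-invariant set of vectors $W\in[0,\infty)^k$.

**Proposition 6 (One-step contraction).** *Let*
$$\Lambda=\max\Big\{\mathcal M[S],\ \mathcal M\big[W_1^{1-1/L}S_{-1}^{1/L}\big],\ \mathcal M\big[\sqrt{W_1W_2}\big]\Big\}.\tag{6}$$
*For every $\varepsilon>0$ there is $\eta>0$ such that, for all $M\ge2$ and all $z$, the greedy encoder satisfies*
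$$\mathcal M\big[w(zW_{\sigma(z)})\big]\le(\Lambda+\varepsilon)\,w(z).$$

### 5.1 Random errors

**Theorem 7 (Geometric horizon upper bound).** *Let $\rho\ge0$ and $\lambda<\min\{E_0(\rho),E_*\}$. There are $\eta>0$ and $C$, independent of $M$, for which the greedy encoder satisfies $\sum_{n\ge0}e^{\lambda n}P_n(\sigma)\le CM^\rho$.*

*Proof.* Take $\mathcal M=\mathbb E$. We first show that $\Lambda\le\max\{e^{-E_0(\rho)},e^{-E_*}\}$. The first term of (6) is $e^{-E_0(\rho)}$.

If $k=2$, the second term is $\mathbb E[W_1^{2/3}W_2^{1/3}]=e^{-E_*}$. The third is at most $\mathbb ES$ by the arithmetic–geometric mean inequality.

If $k\ge3$, the third term is $e^{-E_*}$ and the second is $\mathbb E\sqrt{W_1S_{-1}}$. For $s\ge2$, Jensen's inequality gives $\sqrt{S_{-1}}\le\frac1{k-1}\sum_{a\ne1}\sqrt{W_a}$, so the second term is at most $e^{-E_*}$.

For $1\le s\le2$, put $u_a=W_a^{1/s}$. Let $\bar u$ be the mean of these numbers, and let $\bar u_{-a}$ be their mean with $u_a$ omitted. Then
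$$\frac1k\sum_au_a\bar u_{-a}=\frac{k^2\bar u^2-\sum_au_a^2}{k(k-1)}\le\bar u^2 .$$
Exchangeability and concavity of $t\mapsto t^{s/2}$ now give
$$\mathbb E\sqrt{W_1S_{-1}}=\mathbb E\,\frac1k\sum_a(u_a\bar u_{-a})^{s/2}\le\mathbb E\,\bar u^s=e^{-E_0(\rho)}.$$

Choose $\varepsilon>0$ with $e^\lambda(\Lambda+\varepsilon)<1$, and take $\eta$ from Proposition 6. Then $w_n=(\Lambda+\varepsilon)^nw$ is a fixed horizon potential, with transform $\hat w=w/(1-e^\lambda(\Lambda+\varepsilon))$. Theorem 4 and the bound $w(\mathbb 1)\le e^{K/2}M^{1+\rho}$ finish the proof. ∎

Theorems 3 and 7 match after optimizing their parameters. This is checked in Appendix E, and it proves Theorem 1.

**Example 1 (Binary symmetric channel).** Let the crossover probability be $p\in(0,\frac12)$, and put $q=1-p$ and $b=\log(q/p)$. Then $W$ is $(2q,2p)$ or $(2p,2q)$ with equal probability, and
$$S=e^{-E_0(\rho)}=2\sqrt{pq}\,\cosh^s\frac b{2s},\qquad e^{-E_*}=2\sqrt{pq}\,\cosh\frac b6=p^{1/3}q^{2/3}+p^{2/3}q^{1/3}.$$
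The function $E_0$ is concave and increases strictly from $0$ to $-\log(2\sqrt{pq})>E_*$. Hence there is a unique $\rho_*$ with $E_0(\rho_*)=E_*$. With $R_*=E_0'(\rho_*)$, formula (1) becomes
$$E(R)=\begin{cases}E_*-\rho_*R,&0<R\le R_*,\\[2pt] \max_{\rho\ge0}\,[E_0(\rho)-\rho R],&R\ge R_*.\end{cases}$$
The second expression is the sphere-packing exponent. For $p=0.1$, we have $E_*\approx0.445$, $\rho_*\approx8.18$ and $R_*\approx0.0071$.

For this channel the error term can be made explicit. Let $\beta_s=s\tanh\frac b{2s}$, which increases with $s$ and is at most $b/2$. Taking $B=\emptyset$ in (5) gives
$$\Gamma_\eta=\big(m_1W_1^{1/s}+m_2W_2^{1/s}\big)^s=S\Big(1\pm(2m_1-1)\tanh\frac b{2s}\Big)^s,$$
where the sign is that of $W_1-W_2$. Thus every assignment satisfies
$$w(zW_\sigma)/w(z)\le\exp\big(-E_0(\rho)\pm\beta_s(2m_1-1)\big).\tag{7}$$
If input 1 carries at most $1/\eta$ messages, we may instead take $B=\{1\}$ and drop the relative entropy. Since $b|x|-2x^2/\eta^2\le b^2\eta^2/8$, this gives
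$$w(zW_\sigma)/w(z)\le W_1^{m_1}W_2^{1-m_1}e^{b^2\eta^2/8}.\tag{8}$$
We also have
$$\mathbb E\big[W_1^xW_2^{1-x}\big]=2\sqrt{pq}\,\cosh\big((x-\tfrac12)b\big)\le e^{-E_*}\qquad\text{for }x\in[\tfrac13,\tfrac23].\tag{9}$$

By Appendix D.1, the greedy loads lie in $[\frac13,\frac23]$. Moreover, either $|2m_1-1|\le\eta$ or one input carries at most $1/\eta$ messages. We use (7) in the first case and (8)–(9) in the second. In both, the expected one-step factor is at most $\exp(-\min\{E_0(\rho),E_*\}+b^2\eta^2/8)$. Taking $\eta=n^{-1/5}$ yields, for all $n\geq1$, $M\ge2$ and $\rho\in[0,\rho_*]$,
$$P^*(n,M)\le M^\rho\exp\big(-nE_0(\rho)+(1+b^2/8)\,n^{3/5}\big).$$

### 5.2 Adversarial errors

Suppose now that inputs and outputs both lie in $[k]$, and that an opponent may change up to $\tau n$ of the transmitted symbols. Let $R_k(\tau)$ be the supremum of the rates at which, for all large $n$, some feedback code always decodes correctly. This is the $k$-ary Rényi–Ulam game with a linear number of lies.

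**Theorem 8 (Tightness of the Hamming bound).** *For $k\ge3$ and $0<\tau\le1/k$,*
$$R_k(\tau)=\log k+\tau\log\tau+(1-\tau)\log(1-\tau)-\tau\log(k-1).$$

*Proof.* Each message can produce $\sum_{j\le\tau n}\binom nj(k-1)^j$ output words, and these sets of words must be disjoint. This gives the upper bound.

For the lower bound, take $s=1$ and $\kappa=(k-1)(1-\tau)/\tau$, so that $\kappa\ge(k-1)^2$. Associate with the output $y$ the vector $W$ that has $W_y=\kappa$ and all other coordinates equal to 1. Let $\mathcal M$ be the maximum over these $k$ vectors.

The first term of (6) is $(\kappa+k-1)/k$, and the other two are at most $\sqrt\kappa$. Since
$$\kappa+k-1-k\sqrt\kappa=(\sqrt\kappa-1)(\sqrt\kappa-k+1)\ge0,$$
we have $\Lambda=(\kappa+k-1)/k=(k-1)/(k\tau)$. By Lemma 5 and Proposition 6, the greedy encoder ensures that
$$g(Z_n)\le e^{K/2}M(\Lambda+\varepsilon)^n$$
for every output word.

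If two messages each disagreed with the output word in at most $\tau n$ places, then $g(Z_n)\ge\kappa^{(1-\tau)n}$. For small $\varepsilon$ and large $n$, this is impossible at any rate below $(1-\tau)\log\kappa-\log\Lambda$. That number equals the stated value. ∎

## 6. Mixed Potentials

We return to the BSC. The best $\rho$ in (1) depends on $(\log M)/n$, so different horizons call for different potentials. Their greedy encoders also differ, so the summation argument of Theorem 4 does not apply directly. We therefore sum a small power of the potentials. Over one period, such a sum behaves like a weighted geometric mean, and only an average of the weight vectors has to be divided.

Fix an integer $J\ge1$ and let $\eta=1/J$. For $j\in[J]$, let $\rho_j=j\rho_*/J$ and $s_j=1+\rho_j$. Let $w^{(j)}$ be the potential (4) with $s=s_j$, and let $\alpha^{(j)}(z)$ be its maximizer. Define
$$\Psi_t(z)=\Big(\sum_{j=1}^J\big[e^{tE_0(\rho_j)}M^{-s_j}w^{(j)}(z)\big]^\eta\Big)^{1/\eta}.\tag{10}$$
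Let $\pi\in\Delta_J$ be proportional to the terms of this sum. Rank the messages by likelihood, and let $m_j(r)$ be the total $\alpha^{(j)}$-weight of the first $r$ of them. Put
$$\bar m(r)=\sum_j\pi_jm_j(r),\qquad\tilde m(r)=\frac{\sum_j\pi_j\beta_{s_j}m_j(r)}{\sum_j\pi_j\beta_{s_j}}.$$

> The *threshold encoder* finds the least $r$ with $\bar m(r)\ge\frac13$. If $r>J$, it replaces $r$ by the least $r$ with $\tilde m(r)\ge\frac12$. It assigns input 1 to the first $r$ messages and input 2 to the rest.

**Theorem 9 (Unknown horizon).** *There is a constant $C$, depending only on $p$, such that for all $M\ge2$, $J\ge1$ and $n\ge1$, the threshold encoder satisfies*
$$P_n(\sigma)\le\exp\Big(-nE\Big(\frac{\log M}n\Big)+\frac{Cn+\rho_*\log M}J+2J^3\Big).$$

The proof is in Appendix F. With $J=\lceil(\log M)^{1/4}\rceil$, the encoder depends only on $M$ and $p$, and the two error terms are $o(n)$ at each fixed positive rate. One sequence of encoders therefore attains $E(R)$ at all positive rates simultaneously.

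## 7. Related Work

### 7.1 Relationship to the Expert Problem

Theorem 4 is the analogue of the fixed horizon to geometric construction that Kobzar et al. (2020b) give for stationary adversaries. The mixture (10) adapts that construction to potentials with no common strategy. The inverse transform has been used to solve the limiting expert problem for four and five experts (Bayraktar et al., 2020; Calder and Drenska, 2026). Our setting has exponentially many experts, so we rely on potentials that bound the value without computing it.

Cesa-Bianchi et al. (1996) used a link between expert advice and Berlekamp's game with lies in order to design forecasters. Regularized maxima such as $\log w$ are standard potentials in online learning (Abernethy et al., 2014), and the capped simplex appears in Warmuth and Kuzmin (2008). In those works the potential defines the player's strategy, whereas here it defines the adversary's.

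### 7.2 Relationship to Existing Bounds

Theorem 3 combines the arguments of Dobrushin (1962), Berlekamp (1964) and Shannon et al. (1967). Burnashev (2022) gives another proof of the zero-rate converse for the BSC. The exchange argument in Appendix A is an instance of the result of Castañón (1995) on searching either of the two most likely locations.

The closest earlier encoders are those of Zigangirov (1970), D'yachkov (1975), Burnashev (1988), and Nakiboğlu and Zheng (2009). They divide the posterior probabilities, or tilted versions of them, among the inputs. We keep this principle, and our greedy rule is the scheduling rule of Graham (1969). What is new is the choice of weights in (4). With these weights, an uneven division never pushes the one-step exponent appreciably below $\min\{E_0(\rho),E_*\}$, which is what the straight-line bound requires.

For adversarial errors, the binary case was settled by Berlekamp (1964) and Zigangirov (1976). For $k\ge3$, Ahlswede et al. (2006) showed that $R_k(\tau)=(1-2\tau)\log(k-1)$ on $[1/k,1/2]$, and that the Hamming bound is attained at a sequence of smaller values of $\tau$. Lebedev (2016) improved the constructions. To our knowledge, Theorem 8 is the first to cover the whole interval $(0,1/k)$.

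## 8. Conclusion

For channels invariant under all permutations of their inputs, the classical converse bounds give the exact reliability function with feedback. The matching encoder is stationary and comes from a time-independent potential. For the BSC, a mixture of these potentials attains the optimal exponent at every horizon.

We have not determined the reliability function for channels with less symmetry, and Theorem 9 is proved only for the BSC. Our encoders track all $M$ likelihoods, and we make no claim about their computational efficiency.

## Appendix A. Proof of Proposition 2

### A.1 Optimality of the Max Encoder

A constant assignment gives $\mathbb Ev_n(zW_\sigma)=v_n(z)$. By concavity no assignment gives more, so constant assignments can be discarded.

When $M=L$, every other assignment gives some message $i$ one input and gives the remaining messages a common second input. By exchangeability, we may take these inputs to be 1 and 2. Write $T_if(z)=\mathbb Ef(zW_\sigma)$ for this assignment. The operators $T_i$ are monotone, and they commute by Fubini's theorem. If $L=2$, then $T_1=T_2$ and the max encoder is optimal.

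Let $L=3$. We prove by induction on $n\geq1$ that
$$v_n(z)=T_iv_{n-1}(z)\quad\text{whenever }z_i\ge z_{(2)}.\tag{11}$$
By symmetry, it suffices to show that $T_1v_{n-1}(z)=T_2v_{n-1}(z)\le T_3v_{n-1}(z)$ when $z_1\ge z_2\ge z_3$.

For $n=1$, each $T_i$ preserves the sum of the coordinates. The expected maxima under $T_1,T_2,T_3$ are
$$\mathbb E\max(z_1W_1,z_2W_2),\qquad\mathbb E\max(z_2W_1,z_1W_2),\qquad\mathbb E\max(z_3W_1,z_1W_2).$$
The first two are equal and the third is no larger. This proves the case $n=1$.

Assume (11) for $n$, and let $j\in\{2,3\}$. Under $T_j$, coordinate 1 is multiplied by the same factor as the remaining coordinate, so it stays among the two largest. Hence
$$T_jv_n(z)=T_jT_1v_{n-1}(z)=T_1T_jv_{n-1}(z)\ge T_1v_n(z).$$
Likewise, coordinate 2 stays among the two largest under $T_1$, so
$$T_1v_n(z)=T_1T_2v_{n-1}(z)=T_2T_1v_{n-1}(z)\ge T_2v_n(z).$$
This completes the induction.

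### A.2 Error Probability of the Max Encoder

Let $G_t$ be the geometric mean of the coordinates of $Z_t$. Under the max encoder, it is multiplied by $W_1^{1/L}W_2^{1-1/L}$ in each period. Let $\tilde{\mathbb E}$ refer to independent outputs with density $e^{E_*}W_1^{1/L}W_2^{1-1/L}$ relative to $\bar\nu$.

Under this law, $\xi=\log(W_1/W_2)$ is finite. It is square integrable because $W_1^{1/L}W_2^{1-1/L}\xi^2$ is bounded on $(0,k]^2$. By exchangeability,
$$\tilde{\mathbb E}\xi=-e^{E_*}\,\mathbb E\Big[\sqrt{W_1W_2}\;\xi\sinh\big((\tfrac12-\tfrac1L)\xi\big);\ W_1W_2>0\Big]\le0.$$

Put $V_t=\sum_i\log^2(Z_{t,i}/G_t)$. In each period the leader's log-likelihood moves by $\xi$ relative to the others, so
$$V_{t+1}=V_t+2\xi\log\frac{\max_iZ_{t,i}}{G_t}+\Big(1-\frac1L\Big)\xi^2.$$
The logarithm is nonnegative and independent of $\xi$. Therefore $\tilde{\mathbb E}V_n\le C^2n$, where $C^2=\tilde{\mathbb E}\xi^2$.

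Every coordinate of $Z_n$ is at least $G_ne^{-\sqrt{V_n}}$, and hence so is $g(Z_n)$. Jensen's inequality gives
$$L\,P^*(n,L)=\mathbb Eg(Z_n)\ge e^{-nE_*}\,\tilde{\mathbb E}e^{-\sqrt{V_n}}\ge e^{-nE_*-C\sqrt n}.\qquad∎$$

## Appendix B. Proof of Theorem 3

### B.1 Reduction to $L$ Messages

Being concave and homogeneous, $v_n$ is superadditive. On vectors supported on $L$ coordinates it equals the value for $L$ messages. Split the ranked coordinates into consecutive blocks of size $L$. Monotonicity gives
$$v_n(z)\ge\sum_{1\le j\le M/L}z_{(jL)}\,L\,P^*(n,L)\ge P^*(n,L)\sum_{i\ge L}z_{(i)}.$$
By (2), an optimal encoder for the horizon $n_1+n_2$ therefore satisfies
$$P^*(n_1+n_2,M)\ge P^*(n_2,L)\cdot\frac1M\,\mathbb E\sum_{i\ge L}(Z_{n_1})_{(i)}.\tag{12}$$

### B.2 The Sphere-Packing Estimate

Put $u_a=(W_a/S)^{1/s}$. These numbers lie in $[0,k]$ and have average 1. Differentiation gives
$$\partial_s\log S=-\frac1k\sum_au_a\log u_a\in[-\log k,0].$$
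Since $0<S\le1$, we may differentiate $\mathbb ES$ under the expectation.

Let $Q$ be the output law with density $e^{E_0(\rho)}S$ relative to $\bar\nu$. The vector $u$ is exchangeable under $Q$, so
$$\mathbb E_Qu_1=1,\qquad r:=E_0'(\rho)=\mathbb E_Q[u_1\log u_1]\ge0.$$
The derivative is continuous in $\rho$ by dominated convergence.

For every $\gamma\ge0$,
$$\sum_{i\ge L}z_{(i)}\ge\sum_i\min(z_i,\gamma)-(L-1)\gamma.$$
Apply this to $Z_{n_1}$, taking $\gamma$ to be $e^\omega$ times the product of the values of $S$ in the first $n_1$ periods. The number $\omega$ is chosen below.

Each assignment depends only on earlier outputs. Hence, for each message $i$, the successive variables $U_t=u_{\sigma_t(i)}$ are independent copies of $u_1$ when the outputs are independent with law $Q$. It follows that
$$\frac1M\mathbb E\sum_{i\ge L}(Z_{n_1})_{(i)}\ge e^{-n_1E_0(\rho)}\Big[\mathbb E_Q\min\Big(\prod_{t\le n_1}U_t^s,\,e^\omega\Big)-\frac{Le^\omega}M\Big].\tag{13}$$

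Tilt the law of each $U_t$ by the density $U_t$, and let $\Sigma=\sum_{t\le n_1}\log U_t$. Under the tilted law, $\log U_t$ has mean $r$. Its variance is finite because $u\log^2u$ is bounded on $(0,k]$. By Chebyshev's inequality there is a constant $c$ such that $|\Sigma-n_1r|\le c\sqrt{n_1}$ with probability at least $\frac12$.

Choose $\omega=s(n_1r-c\sqrt{n_1})$. The expectation in the bracket of (13) is the tilted expectation of $e^{-\Sigma}\min(e^{s\Sigma},e^\omega)$. It is therefore at least $\frac12\exp(\omega-n_1r-c\sqrt{n_1})$. If $M\ge4L\exp(n_1r+c\sqrt{n_1})$, the bracket is at least
$$\tfrac14\exp\big(\rho n_1r-(s+1)c\sqrt{n_1}\big).$$
Combining this with (12), (13) and Proposition 2 proves the theorem. ∎

## Appendix C. Proof of Lemma 5

On $\mathcal A$ we have $0\le\|\alpha\|^2\le\frac12$ and $\mathcal H(\alpha)\le\log M$. Hence $w(\mathbb 1)\le e^{K/2}M^s$.

To prove $w\ge g$, assume that $z_1\ge\dots\ge z_M$ and $g(z)>0$. Let $\mu_1=0$ and $\mu_i=z_i/g(z)$ for $i\ge2$, so that $z^\mu e^{\mathcal H(\mu)}=g(z)$. Obtain $\alpha$ from $\mu$ by moving half of $\mu_2$ to coordinate 1. For $i\ge3$ we have $\mu_i\le\min(\mu_2,1-\mu_2)\le\frac12$, so $\alpha\in\mathcal A$. The move decreases neither the product nor the entropy. Since $s\ge1$ and $\|\alpha\|^2\le\frac12$, we obtain $w(z)\ge g(z)$.

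For the last claim, discard the messages that are not live. A weight vector that charges one of them contributes zero to both $w(z)$ and $w(zW_\sigma)$. Let $F$ be the logarithm of the objective in (4) at $z$, and let $\alpha=\alpha(z)$.

The uniform vector on the live messages is feasible, and entropy has infinite slope at zero. Thus all coordinates of $\alpha$ are positive, and $F$ is differentiable there. For every feasible $\alpha'$,
$$F(\alpha')=F(\alpha)+\langle\nabla F(\alpha),\alpha'-\alpha\rangle-sD(\alpha'\|\alpha)-K\|\alpha'-\alpha\|^2.$$
The inner product is nonpositive because $\alpha$ maximizes $F$ on a convex set.

Let $m'$ be the loads of $\alpha'$ under $\sigma$. The log-sum inequality gives $D(\alpha'\|\alpha)\ge D(m'\|m)$. The Cauchy–Schwarz inequality gives
$$\|\alpha'-\alpha\|^2\ge\eta\sum_{a\in B}(m_a'-m_a)^2.$$
Finally, $w(zW_\sigma)=\max_{\alpha'}e^{F(\alpha')}W^{m'}$ and $K\eta=2/\eta^2$. This proves the claim. ∎

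## Appendix D. Proof of Proposition 6

### D.1 The Greedy Loads

Let $\underline m=\min_am_a$, and let $B=\{a:m_a>\underline m+\eta\}$. Note that $B\ne[k]$.

Consider an input $a$ with positive load, and let $\delta$ be the weight of the last live message assigned to it. Every live message on $a$ has weight at least $\delta$. Input $a$ had the smallest load when it received that last message, and loads only grow. Hence
$$m_a-\delta\le\underline m.$$
If $a\in B$, this gives $\delta>\eta$, so $a$ carries fewer than $1/\eta$ live messages. Lemma 5 therefore applies with this set $B$.

If $a$ carries one live message, then $m_a\le\frac12$ by the cap. If it carries at least two, then $\delta\le m_a/2$, so $\underline m\ge m_a/2$. In that case $1\ge m_a+(k-1)m_a/2$, that is, $m_a\le2/(k+1)$. In both cases,
$$m_a\le c:=1-1/L.$$

### D.2 The Limit $\eta\to0$

For $B\ne[k]$, let $\Pi_B$ be the polytope of all $m\in\Delta_k$ such that, for some $\mu\ge0$,
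$$m_a=\mu\ \ (a\notin B),\qquad\mu\le m_a\le c\ \ (a\in B).$$
For $m\in\Pi_B$, define
$$h_m(W)=S_{B^c}^{\,|B^c|\mu}\prod_{a\in B}W_a^{m_a}.$$
Section D.3 shows that $\mathcal M[h_m]\le\Lambda$. We first deduce the proposition from this bound.

Suppose that the proposition fails for some $\varepsilon>0$. By Lemma 5, there are $\eta_l\to0$ and corresponding greedy loads $m^l$ and sets $B_l$ with
$$\mathcal M\big[\Gamma_{\eta_l}(W;m^l,B_l)\big]>\Lambda+\varepsilon.$$
These objects have dimension $k$, whatever the numbers of messages. After passing to a subsequence, $B_l=B$ is constant and $m^l\to m$. Section D.1 shows that $m\in\Pi_B$.

Fix $W$. We claim that
$$\limsup_l\Gamma_{\eta_l}(W;m^l,B)\le h_m(W).\tag{14}$$
We may assume that the left side is positive. Take a subsequence that attains it and along which the maximizers in (5) converge to some $m'$. The quadratic penalty forces $m_a'=m_a$ for $a\in B$.

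The map $m'\mapsto W^{m'}$ is upper semicontinuous under the convention $0^0=1$, and $D$ is jointly lower semicontinuous. The left side of (14) is therefore at most $W^{m'}e^{-sD(m'\|m)}$. If $\mu=0$, then $m'=m$ and this equals $h_m(W)$.

If $\mu>0$, write $m_a'=|B^c|\mu\,\zeta_a$ for $a\notin B$, where $\zeta$ is a probability vector on $B^c$. Then
$$W^{m'}e^{-sD(m'\|m)}=\prod_{a\in B}W_a^{m_a}\cdot\Bigg[\prod_{a\notin B,\ \zeta_a>0}\Big(\frac{W_a^{1/s}}{|B^c|\zeta_a}\Big)^{\zeta_a}\Bigg]^{s|B^c|\mu}.$$
By the weighted arithmetic–geometric mean inequality, the bracket is at most $S_{B^c}^{1/s}$. This proves (14).

Since $\Gamma_{\eta_l}\le\max_aW_a$, the reverse Fatou lemma gives
$$\limsup_l\mathcal M[\Gamma_{\eta_l}]\le\mathcal M[h_m]\le\Lambda$$
when $\mathcal M$ is an expectation. The same conclusion is immediate when $\mathcal M$ is a finite maximum. This is a contradiction.

### D.3 The Vertices of $\Pi_B$

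For $0<\theta<1$ and $m,m'\in\Pi_B$,
$$h_{\theta m+(1-\theta)m'}=h_m^\theta h_{m'}^{1-\theta}\le\theta h_m+(1-\theta)h_{m'}.$$
Thus $m\mapsto\mathcal M[h_m]$ is convex, and it suffices to bound it at the vertices of $\Pi_B$.

We always have $\mu\le1/k<c$. Suppose that $\mu>0$ and that some coordinate $m_a$ lies strictly between $\mu$ and $c$. Move all coordinates equal to $\mu$ by a common small amount, and compensate in $m_a$. Both directions are feasible, so $m$ is not a vertex.

Hence, at a vertex with $\mu>0$, every coordinate equals $\mu$ or $c$, and at most one equals $c$. The face $\mu=0$ is empty if $k=2$. For $k\ge3$ it is the simplex on $B$ capped at $\frac12$. This leaves three types of vertex.

1. All coordinates equal $1/k$. The weighted arithmetic–geometric mean inequality, applied to $S_{B^c}^{1/s}$ and the numbers $W_a^{1/s}$ for $a\in B$, gives $h_m\le S$.
2. One coordinate in $B$, say the first, equals $c$, and the others equal $(1-c)/(k-1)$. The same inequality on the other $k-1$ inputs gives $h_m\le W_1^cS_{-1}^{1-c}$.
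3. Two coordinates in $B$, say the first two, equal $\frac12$, and the others vanish. Then $h_m=\sqrt{W_1W_2}$.

Since $\mathcal M$ is invariant under permutations of the inputs, these cases give the three terms of (6). ∎

## Appendix E. Proof of Theorem 1

Let $F(R)$ be the right side of (1). The maximum is attained, since the expression is continuous in $\rho$ and tends to $-\infty$. Put $e_n=-\frac1n\log P^*(n,\lceil e^{nR}\rceil)$.

Theorem 7 gives $P^*(n,M)\le CM^\rho e^{-\lambda n}$ whenever $\lambda<\min\{E_0(\rho),E_*\}$. Hence $\liminf e_n\ge F(R)$.

In the other direction, Theorem 3 with $n_1=\lfloor\theta n\rfloor$ gives
$$\limsup e_n\le\theta\,[E_0(\rho)-\rho E_0'(\rho)]+(1-\theta)E_*\tag{15}$$
for all $\theta\in[0,1]$ with $\theta E_0'(\rho)<R$. By continuity in $\theta$, this also holds when $\theta E_0'(\rho)=R$.

If $E_*=0$, take $\theta=0$. Otherwise, let $\rho$ attain the maximum in (1). Then $E_0(\rho)\le E_*$, because otherwise a slightly smaller $\rho$ would do better. There are two cases.

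- If $E_0(\rho)<E_*$, then either $E_0'(\rho)=R$, or $\rho=0$ and $E_0'(0)\le R$. Take $\theta=1$.
- If $E_0(\rho)=E_*$, then $\rho>0$, and comparison with smaller values of $\rho$ gives $E_0'(\rho)\ge R$. Take $\theta=R/E_0'(\rho)$.

In each case the right side of (15) equals $F(R)$. This proves (1).

The finiteness claim for $\hat P$ is Theorem 7. If $\lambda>E_*$, Proposition 2 gives $\hat P(\lambda,L)=\infty$. If $\lambda>E_0(\rho)$, apply Theorem 3 with $n_1=n$ and $M=\lceil\exp(nE_0'(\rho)+C\sqrt n)\rceil$. Then
$$M^{-\rho}\hat P(\lambda,M)\ge M^{-\rho}e^{\lambda n}P^*(n,M)\ge\exp\big(n(\lambda-E_0(\rho))-O(\sqrt n)\big)\to\infty.\qquad∎$$

## Appendix F. Proof of Theorem 9

### F.1 Ordering of the Weights

For the BSC all likelihoods are positive. Assume that $z_1\ge\dots\ge z_M$, and let $\psi_s(y)=s\log y+2Ky$, an increasing bijection from $(0,\infty)$ to $\mathbb R$. The optimality conditions for (4) provide a multiplier $\ell_s$ such that
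$$\alpha_i=\min\{\tfrac12,y_i\},\qquad\psi_s(y_i)+\ell_s=\log z_i.$$
In particular, $y_i$ and $\alpha_i$ are nonincreasing in $i$.

Let primes refer to a larger parameter $s'>s$. We have $y_i'\le y_i$ exactly when $(s'-s)\log y_i+\ell_{s'}-\ell_s\ge0$. This condition holds on an initial segment of the indices. Thus $\alpha_i-\alpha_i'$ is nonnegative on an initial segment and nonpositive afterwards. These differences sum to zero, so all their partial sums are nonnegative.

It follows that $m_j(r)$ is nonincreasing in $j$. Since $\beta_{s_j}$ increases with $j$, Chebyshev's sum inequality gives
$$\tilde m(r)\le\bar m(r)\quad\text{for all }r.\tag{16}$$

### F.2 One Step of the Mixed Potential

Let
$$X_j=E_0(\rho_j)+\log\frac{w^{(j)}(zW_\sigma)}{w^{(j)}(z)}.$$
Each $w^{(j)}$ is nondecreasing and homogeneous, so the ratio lies in $[2p,2q]$. Also $0\le E_0(\rho_j)\le E_*$. The numbers $X_j$ therefore lie in an interval of length $b+E_*$, and Hoeffding's lemma gives
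$$\log\frac{\Psi_{t+1}(zW_\sigma)}{\Psi_t(z)}=\frac1\eta\log\sum_j\pi_je^{\eta X_j}\le\sum_j\pi_jX_j+\frac{\eta(b+E_*)^2}8.$$

Suppose first that the least $r$ with $\bar m(r)\ge\frac13$ is at most $J$. If $r=1$, then $\bar m(r)\le\frac12$. If $r>1$, then $\bar m(r)\le\bar m(r-1)+\bar m(1)<\frac23$. Input 1 carries at most $1/\eta$ messages, so (8) applies to every $w^{(j)}$. Together with (9), this gives
$$\mathbb E\exp\Big(\sum_j\pi_jX_j\Big)\le e^{E_*+b^2\eta^2/8}\,\mathbb E\big[W_1^{\bar m(r)}W_2^{1-\bar m(r)}\big]\le e^{b^2\eta^2/8}.$$

Otherwise $\bar m(J)<\frac13$, and (16) gives $\tilde m(J)<\frac13$. The least $r$ with $\tilde m(r)\ge\frac12$ then exceeds $J$. Every $\alpha_r^{(j)}$ is at most $1/r\le\eta$, so $|2\tilde m(r)-1|\le2\eta$. The sign in (7) is the same for all $j$. Hence, for either output,
$$\sum_j\pi_jX_j\le|2\tilde m(r)-1|\sum_j\pi_j\beta_{s_j}\le b\eta.$$

In both cases $\mathbb E\Psi_{t+1}(zW_\sigma)\le e^{C\eta}\Psi_t(z)$, with $C=b+b^2/8+(b+E_*)^2/8$.

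### F.3 The Bound at Each Horizon

Lemma 5 gives $\Psi_0(\mathbb 1)\le J^Je^{J^3}\le e^{2J^3}$. It also gives $\Psi_n\ge e^{nE_0(\rho_j)}M^{-s_j}g$ for every $j$. Iterating the one-step estimate, we obtain
$$P_n(\sigma)\le M^{\rho_j}\exp\big(-nE_0(\rho_j)+Cn/J+2J^3\big)\qquad\text{for all }n\text{ and }j.$$
At the rate $R=(\log M)/n$, the maximum in (1) is attained at some $\rho\in[0,\rho_*]$. Choose $j$ with $\rho\le\rho_j\le\rho+\rho_*/J$. Since $E_0(\rho_j)\ge E_0(\rho)$, the stated bound follows. ∎
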